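# The Distribution-free Regret of Budgeted Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a budgeted bandit, play ends when the budget is spent, and no horizon limits the number of rounds. Existing regret bounds nevertheless depend on a horizon or on the smallest expected cost of an arm. We determine when this dependence can be removed if the expected rewards and costs are linear in $d$ features. For every compact arm set, the normalized minimax regret with budget $B$ is $\min\{B,\sqrt B+D\}$, up to factors polynomial in $d$ and in the number of resources. Here $D$ is a new combinatorial dimension of the cone generated by the arms. It follows that a semialgebraic arm set admits sublinear regret if and only if its cone is polyhedral. On a disc, no algorithm can guarantee any fraction of the optimal reward, however large the budget. For arbitrary arm sets, we show that an unknown minimum expected cost $c_{\min}$ contributes only an additive term of order $\ln(1/c_{\min})$, and that this is tight.

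## 1 Introduction

The linear bandit is the standard model for learning over a large set of arms. With $d$ features and $T$ rounds, regret of order $d\sqrt T$ is achievable up to logarithms, whatever the shape of the arm set [Dani et al., 2008].

Applications such as bidding limit spending instead of time. In the *budgeted* multi-armed bandit (MAB), each pull has a cost, and play continues until a budget $B$ is used up. Tran-Thanh et al. [2012] treated deterministic costs. Ding et al. [2013] allowed random costs, using a known lower bound on their means. Xia et al. [2015] introduced Budgeted Thompson Sampling, which needs no such input, and left its distribution-free regret open. Later work covers correlated costs and sharper confidence intervals [Cayci et al., 2020; Heyden et al., 2023]. These guarantees are distribution-dependent, and they degrade when arms become cheap.

Distribution-free bounds are available for bandits with knapsacks [Badanidiyuru et al., 2013], but they involve a horizon $T$. For linear models, the bounds of Agrawal and Devanur [2016] and Sankararaman and Slivkins [2021], which also allow contexts, are of order $(1+\mathrm{OPT}/B)\,d\sqrt T$ up to logarithms. They are vacuous when $B\le\sqrt T$. Variance-adaptive bounds for ordinary linear bandits [Zhang et al., 2021] also retain factors polylogarithmic in $T$. Since cheap arms can make $T$ arbitrarily large, none of these results is a guarantee in terms of the budget.

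We therefore ask: (i) For which arm sets can the regret be bounded through the budget alone? (ii) For the other arm sets, what is the true price of cheap arms? We answer both questions for linear models with any number of resources.

*Algorithm*: Our algorithm first learns the expected cost of every arm within a constant factor, and then runs an elimination procedure in units of cost. The first stage uses the fact that the waiting time until a payment reveals the order of magnitude of a cost. One unit of budget can thus buy an unbounded amount of information. We choose the measurements so that each batch lowers a combinatorial rank of the remaining candidates.

*Theoretical analysis*: We call the initial rank the *bracket dimension* $D$. We prove that the normalized minimax regret is $\min\{B,\sqrt B+D\}$ up to factors polynomial in $d$ and the number of resources. This has three consequences.

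- With $K$ arms, $D\le d\ln K$. Exponentially large combinatorial arm sets thus have regret $\mathrm{poly}(d)\sqrt B$, with no dependence on a horizon or a minimum cost.
- For a semialgebraic arm set, $D$ is finite exactly when its cone is polyhedral. Some three-dimensional problems that are easy under a horizon cannot be learned under a budget.
- For every arm set, $D$ can be replaced in the upper bound by $d\ln(4/c_{\min})$. For linear bandits with knapsacks on a fixed arm set, this improves $\sqrt T$ to $\sqrt B+\ln T$.

The rank is modeled on the dimension of Littlestone [1988]. The role of Cantor-like sets is reminiscent of the dichotomies of Kleinberg and Slivkins [2010] for Lipschitz bandits. We know of no earlier characterization for budgeted problems.

## 2 Problem Formulation

The arms form a known compact set $X_0$ that spans $\mathbb R^d$, with $d\ge2$. There are $m\ge1$ resources, each with an integer budget $B\ge1$. Pulling $x$ yields a reward and $m$ costs, all in $[0,1]$. Given the past, their joint law depends only on $x$, and they may be correlated with each other. Their means $r(x),c_1(x),\dots,c_m(x)$ are unknown linear functions. Put
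$$\bar c=\frac1m\sum_jc_j,\qquad c^+=\max_jc_j,\qquad c_{\min}=\min_{X_0}\bar c .$$
We assume only that $c_{\min}>0$.

The game ends at the first round $T_B$ in which some cumulative cost reaches $B$. The last reward is forfeited if $B$ is exceeded. Taking $m=1$ and the standard basis for $X_0$ gives the budgeted MAB of Xia et al. [2015].

A random arm with mean $x$ acts as the arm $x$. We may therefore work with $X=\operatorname{conv}X_0$, which does not contain $0$. Let $P$ be the cone generated by $X$. Inequalities between functions are understood on $X$. We fix a linear function $u$ with $0<u\le1$.

Define the optimal ratio and the gap of an arm by
$$\rho=\max_{x\in X}\frac{r(x)}{c^+(x)},\qquad \Delta(x)=\rho\,c^+(x)-r(x)\ge0 .$$
Let $R^*$ be the best expected reward of a policy that knows the distributions. The regret of an algorithm is $R^*$ minus its expected reward. One unit of budget is worth $\rho$, which can be arbitrarily large, so we study the normalized minimax regret
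$$\mathcal R_B(X)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \frac{\mathrm{Regret}}{1+\rho}.$$
Throughout, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants. The following lemma, proved in Appendix B.1, reduces the regret to the gaps of the pulled arms $x_t$.

**Lemma 1.** *Every policy satisfies $\mathbb E\sum_{t\le T_B}c_j(x_t)\le B+1$ for each $j$. Moreover, $R^*\le\rho(B+1)$ and*
$$\mathrm{Regret}\le\mathbb E\sum_{t\le T_B}\Delta(x_t)+O\big((1+\rho)\sqrt{mB}\big).$$

## 3 Bracket Search and Elimination

We first define the dimension, then describe the search stage, and finally give the whole algorithm.

A linear function is *singular* if it is nonnegative on $X$ and vanishes somewhere on $X$. For linear functions $a\le b$, the *bracket* $[a,b]$ is the set of linear $f$ with $a\le f\le b$. The bracket *resolves* $x$ if $b(x)<2a(x)$. In that case all its members are positive at $x$ and agree there within a factor of 2.

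**Definition 2.** Let $F$ be a set of linear functions.

- If $F$ contains a singular function, then $\operatorname{rank}F\ge0$. Otherwise $\operatorname{rank}F=-1$.
- For $k\ge0$, $\operatorname{rank}F\ge k+1$ if there are finitely many brackets $I_1,\dots,I_n$ such that each $x\in X$ is resolved by at least one of them, and $\operatorname{rank}(F\cap I_i)\ge k$ for every $i$.

The *bracket dimension* $D=D(X)\in\{0,1,\dots,\infty\}$ is the rank of the set of all linear functions.

The rank is monotone in $F$, and $D$ depends only on the cone $P$. From now on let $\epsilon=1/(12d^2)$. The next lemma, proved in Appendix B.2, shows that $d$ measurements always lower a finite rank.

**Lemma 3.** *Let $F$ be a bounded set of nonnegative linear functions with finite rank $k\ge0$. There are at most $d$ points $y_i\in P\setminus\{0\}$ such that, for all positive numbers $\beta_i$,*
$$\operatorname{rank}\{g\in F:\ |g(y_i)-\beta_i|\le\epsilon\beta_i\text{ for all }i\}<k .$$

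The search learns a linear function $f$ with $0<f\le1$ from pulls that *succeed* with probability $f(x)$. We generate such pulls by Bernoulli trials on the observed outcomes, as in Agrawal and Goyal [2012] and Xia et al. [2015]. Every $y\in P\setminus\{0\}$ is a multiple of a point of $X$. By Fact 3, we can therefore measure $f(y)$ to a given relative accuracy using a number of successes that does not depend on $f$.

If the measured value at $y$ is $\beta$, we store the *record* $z=y/\beta$. A list $Z$ of records is *$\alpha$-accurate* if $|f(z)-1|\le\alpha$ for all $z\in Z$. Put
$$F(Z)=\{g\text{ linear}:\ g\ge0,\ |g(z)-1|\le\epsilon\text{ for all }z\in Z\}.$$
Call $Z$ *complete* if $F(Z)$ contains no singular function. A *move* extends $Z$ as follows.

- If $Z$ is empty, measure a spanner of $X$ (Fact 1). From then on $F(Z)$ is bounded.
- If $Z$ is nonempty and incomplete, measure a zero in $X$ of some singular $g\in F(Z)$. If $D<\infty$, also measure the points given by Lemma 3 for $F(Z)$.
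- If $Z$ is complete, do nothing.

To control errors we use a procedure $\mathrm{Test}(Z;\alpha,\alpha',\delta)$, where $0<\alpha<\alpha'\le1$. It accepts an $\alpha$-accurate list, and rejects a list that is not $\alpha'$-accurate, each with probability at least $1-\delta$. Appendix B.3 implements it with
$$O\big(d^3(\alpha'-\alpha)^{-2}\ln(2d/\delta)\big)\tag{1}$$
successes, however long $Z$ is. Interleaving moves with tests is an idea from noisy search [Feige et al., 1994; Høyer et al., 2003].

**Algorithm 1: Search**

Let $\alpha_i=\frac{\epsilon}{10}\cdot\frac{i+1}{i+2}$ and $\delta_i=2^{-i}/10$.

1. $\mathrm{Run}_0$ makes one move. It measures precisely enough that the new records are $\alpha_0$-accurate with probability at least $1-\delta_0$.
2. For $i\ge1$, $\mathrm{Run}_i$ calls $\mathrm{Run}_{i-1}$ twice and applies $\mathrm{Test}(\cdot\,;\alpha_{i-1},\alpha_i,\delta_i)$ to the new records. On rejection, it discards them and tries again.
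3. For $i=0,1,\dots$, apply $\mathrm{Run}_i$ to the empty list to obtain $Z$. If $Z$ is complete, apply $\mathrm{Test}(Z;\epsilon/10,\epsilon/5,2^{-i-1}/B)$, and stop if it accepts.
4. Output a linear $\hat f$ with $|\hat f-1|\le\epsilon/5$ on $Z$. The accepting test supplies one.

The second stage is phased elimination with optimal designs [Lattimore and Szepesvári, 2020, Ch. 22]. It eliminates mixtures of arms, as in Badanidiyuru et al. [2013], and its thresholds are tuned in the spirit of Audibert and Bubeck [2009].

**Algorithm 2: Bracket Search and Elimination (BSE)**

1. Run Search for $\bar c$ and for $s=(r+\bar c)/2$, obtaining $\hat c$ and $\hat s$. If either output is not positive on $X$, play arbitrarily from then on.
2. Set $\kappa=\max_X\hat s/\hat c$, $z(x)=x/\hat c(x)$, $A_0=X$, $\sigma=m^2d$ and $n=2^{\lceil\log_2B\rceil}$.
3. For $k=0,\dots,\log_2n$, with $n_k=2^k$:
   - Take the design $\pi_k$ of Fact 2 on $z(A_k)$, with matrix $V_k$.
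   - Play $n_k$ *blocks*. In block $i$, draw $z_i\sim\pi_k$, take $x\in A_k$ with $z(x)=z_i$, and pull it $\lceil1/\hat c(x)\rceil$ times.
   - For $f\in\{r,c_1,\dots,c_m\}$, let $Y_i^f$ be the block's frequency of successes for $f$, divided by $\hat c(x)$. Put $\tilde f(z)=z^\top V_k^{-1}\frac1{n_k}\sum_iz_iY_i^f$.
   - With $z=z(x)$, put $\tilde v(x)=\tilde r(z)\big/\big(\kappa\max\{\tfrac12,\tilde c_1(z),\dots,\tilde c_m(z)\}\big)$.
   - Keep $A_{k+1}=\{x\in A_k:\tilde v(x)\ge\max_{A_k}\tilde v-\tau_k\}$, where $\tau_k=\sigma n^{1/4}n_k^{-3/4}$.
4. Pull any one remaining arm until the game ends.

BSE uses $X$, $m$ and $B$. It knows neither $\rho$ nor $c_{\min}$.

## 4 Regret Analysis

**Theorem 4.** *For every arm set and all $m,B\ge1$, the following hold.*

*(a) On every instance, BSE satisfies*
$$\frac{\mathrm{Regret}}{1+\rho}=O\Big(m^4d\sqrt B+md^8\Big(1+\ln B+\min\Big\{D,\ d\ln\frac4{c_{\min}}\Big\}\Big)\Big).$$

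*(b) Even with Bernoulli rewards and Bernoulli costs independent of them,*
$$\mathcal R_B(X)=\Omega\Big(\min\Big\{B,\ \sqrt B+\frac{D}{d^2\ln d}\Big\}\Big).$$

*(c) If $D=\infty$, then for every algorithm the infimum over instances of its expected reward divided by $R^*$ is zero.*

Lemma 1 gives $\mathcal R_B(X)\le2B$. Hence $\mathcal R_B(X)$ equals $\min\{B,\sqrt B+D\}$ up to factors polynomial in $d$ and $m$. In particular, $\mathcal R_B(X)=o(B)$ if and only if $D<\infty$.

We prove (a) in Section 4.1, and (b) and (c) in Section 4.2.

### 4.1 Analysis for the Upper Bound

We first count the moves of the search, then account for noise, and then analyze the elimination. Since $\Delta\ge0$, we may bound the gaps of a stage as if it ran to completion even after the budget is spent.

***Step 1**: Count the moves.*

Let $f_{\min}=\min_Xf$ and $N=2+\min\{D,d\ln(2/f_{\min})\}$. We claim that an $\epsilon$-accurate list produced by at least $N$ moves is complete.

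If $D<\infty$, Lemma 3 shows that each move after the first lowers the rank of $F(Z)$ until it is $-1$. So $D+2$ moves suffice, whatever values are measured.

For the second bound, consider a move that records a zero $z$ of a singular $g\in F(Z)$. Then $(f-g)(z)\ge1-\epsilon$, while $|f-g|\le2\epsilon$ on the earlier records. Expand $z$ in a basis of earlier records with largest absolute determinant. Some coefficient has absolute value at least $(1-\epsilon)/(2d\epsilon)>e$. The move therefore multiplies the largest determinant by more than $e$.

Normalize determinants so that their maximum over $X$ is 1. After the first move, the largest determinant of the records is at least $(1-\epsilon)^d$. It never exceeds $((1+\epsilon)/f_{\min})^d$. So at most $d\ln(2/f_{\min})$ further moves add records, which proves the claim.

Now let $Z$ be complete and $(\epsilon/5)$-accurate, and let $|\hat f-1|\le\epsilon/5$ on $Z$. For $|t|\le2$, the function $f+t(\hat f-f)$ is within $\epsilon$ of 1 on $Z$, so it is not singular. It is positive at $t=0$, and hence for all $|t|\le2$ by continuity. Thus
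$$f/2\le\hat f\le3f/2.\tag{2}$$

***Step 2**: Bound the cost of the search.*

We show by induction that the records added by $\mathrm{Run}_i$ are $\alpha_i$-accurate with probability at least $1-2\delta_i$, from any starting list. This holds for $i=0$. For $i\ge1$, an attempt is rejected with probability at most $4\delta_{i-1}+\delta_i=9\delta_i<1/2$. It is accepted with inaccurate records with probability at most $\delta_i$. The error probability is therefore at most $\delta_i/(1-9\delta_i)\le2\delta_i$.

Let $W_i$ be the worst-case expected number of successes used by $\mathrm{Run}_i$. Fact 3 and (1) give
$$W_0=O(d^8),\qquad W_i\le\frac{2W_{i-1}+O(d^8(i+1)^5)}{1-9\delta_i}.$$
Since $\sum_i\delta_i<\infty$, we obtain $W_i=O(d^82^i)$.

Consider iteration $i$ of line 3. The probability that $Z$ is not $\alpha_i$-accurate or that the final test errs is at most $0.7\cdot2^{-i}$. Outside this event no final test rejects, so the expected number of final tests is $O(1)$. The one in iteration $i$ uses $O(d^8(2^i+\ln B))$ successes.

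$\mathrm{Run}_i$ returns the result of $2^i$ moves. By Step 1, once $2^i\ge N$, each iteration stops with probability at least $0.65$. Search therefore uses
$$O\big(d^8(N+\ln B)\big)\tag{3}$$
successes in expectation. A union bound over the final tests shows that (2) fails with probability at most $1/B$.

***Step 3**: Bound the cost of the elimination.*

Assume that (2) holds for both searches. Then
$$\tfrac18\le\kappa\le2(1+m\rho),\qquad r(z(x))\le4\kappa,\qquad \tfrac12\le c^+(z(x))\le2m.\tag{4}$$
Put $v=r/(\kappa c^+)\in[0,8]$ and $v_k=\max_{A_k}v$, so that $\Delta=\kappa c^+(v_0-v)$. A block has at most $3/\hat c(x)$ pulls, so its total gap is at most $6m\kappa(v_0-v(x))$. By Lemma 1, the expected total gap in line 4 is at most $\kappa(B+1)(v_0-v(x))$. We may thus count line 4 as one more phase of $2n$ blocks.

Let $e_k=\max_{A_k}|\tilde v-v|$. Appendix B.4 shows that
$$\mathbb Ee_k^4=O(\sigma^4/n_k^2).\tag{5}$$
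A best arm of $A_k$ can be eliminated only if $2e_k>\tau_k$. Consequently,
$$v_k-v_{k+1}\le2e_k\mathbf 1\{2e_k>\tau_k\}\le16e_k^4/\tau_k^3 .$$
Also, $v_k-v(x)\le\tau_k+2e_k$ for every $x\in A_{k+1}$. There are at most $4n$ blocks, so the expected sum of $v_0-v(x)$ over them is at most
$$8+\sum_k\Big(\frac{64n\,\mathbb Ee_k^4}{\tau_k^3}+2n_k(\tau_k+2\mathbb Ee_k)\Big)=O\Big(\sigma\sum_k(nn_k)^{1/4}\Big)=O(\sigma\sqrt B).$$
Multiplying by $6m\kappa$ gives $O((1+\rho)m^4d\sqrt B)$.

***Step 4**: Combine the bounds.*

Both searched functions satisfy $f\ge\bar c/2$. Hence $f_{\min}\ge c_{\min}/2$ and $\Delta\le2m\rho f$. The expected total gap of a search is thus at most $2m\rho$ times (3).

With probability at most $2/B$, one of the searches fails. Conditionally on this, the remaining expected total gap is at most $m\rho(B+1)$. Adding these terms to Step 3 and applying Lemma 1 proves (a). ∎

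### 4.2 Analysis for the Lower Bound

Between two payments, the player can probe arbitrarily many arms, and the waiting time can carry arbitrarily many bits. Bounding the information per payment by a constant is therefore not possible in general. We instead use a potential adapted to the bracket tree, and show that each payment multiplies it by a bounded factor.

***Step 1**: Construct the instances.*

Fix a finite $k\le D$. On the $(d-1)$-dimensional section $P\cap\{u=1\}$, the points that a bracket fails to resolve form a convex set. By Helly's theorem, $d$ brackets always suffice in Definition 2. Repeating brackets if necessary, we obtain a complete $d$-ary tree of depth $k$ with the following properties.

- Every node other than the root carries a bracket.
- For each internal node and each $x\in X$, some child resolves $x$.
- Every leaf $\ell$ carries a singular $f_\ell$ that belongs to all the brackets on its path.

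By compactness, there is an $\eta>0$ such that the child in the second property can always be chosen with
$$2a(x)-b(x)>\eta u(x).\tag{6}$$
In this subsection, "resolves" refers to (6).

Fix $\gamma\in(0,1]$. In instance $\ell$, the reward is Bernoulli with mean $u$. All resources incur one common Bernoulli cost, independent of the reward, with mean
$$\phi_\ell=\zeta\,(f_\ell+\gamma\eta u).$$
Here $\zeta>0$ is small enough that $\phi_\ell\le u$ for every leaf. All these instances have $\rho=1/(\zeta\gamma\eta)\ge1$. Exactly $B$ pulls are *paid*, meaning that they have cost 1. The expected reward equals
$$\mathbb E\sum_{t\text{ paid}}u(x_t)/\phi_\ell(x_t),\tag{7}$$
and $R^*=\rho B$.

Call $x$ *good* for $\ell$ if $u(x)/\phi_\ell(x)\ge\gamma\rho/(1+\gamma)$. Suppose a node resolves $x$. Then $f_\ell(x)\ge a(x)>\eta u(x)$ for every leaf below it, so $x$ is good for none of these leaves. Their values $\phi_\ell(x)$ also agree within a factor of 2.

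***Step 2**: Define the potential.*

Let $\lambda=1-\frac1{2d}$. Give a node $\nu$ at depth $j$ the weight $\omega(\nu)=(d\lambda)^{-j}$, and let $\mathbf 1_\nu$ indicate its leaves. For a function $G\ge0$ on the leaves, put
$$\|G\|=\min\Big\{\sum_\nu\beta_\nu\,\omega(\nu):\ \beta_\nu\ge0,\ G\le\sum_\nu\beta_\nu\mathbf 1_\nu\Big\}.$$
This functional is monotone, positively homogeneous and countably subadditive, and $\|1\|\le1$. For every $x\in X$,
$$d^{-k}\sum_\ell G(\ell)\,\mathbf 1\{x\text{ is good for }\ell\}\le\lambda^k\|G\|.\tag{8}$$
It suffices to check (8) for $G=\mathbf 1_\nu$. A path to a leaf for which $x$ is good avoids a resolving child at every level. The left side is therefore at most $d^{-j}(1-1/d)^{k-j}\le\lambda^k\omega(\nu)$.

We also need the following *splitting property*. For every node $\nu$ and every $y\in P\setminus\{0\}$, the leaves of $\nu$ can be partitioned into subtrees whose roots have total weight at most $2\omega(\nu)$, and on each of which $\phi_\ell(y)$ varies by a factor of at most 2.

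This is clear for a leaf. For an internal node, keep one resolving child whole and apply induction to the others. The total weight is at most $(2d-1)\,\omega(\nu)/(d\lambda)=2\omega(\nu)$.

***Step 3**: Bound the effect of one payment.*

Suppose the player pulls a fixed sequence $x_1,x_2,\dots$ until the next payment. Put $y_t=x_1+\dots+x_t$. The next lemma, proved in Appendix B.5, uses linearity to control the entire sequence with only $d+1$ splittings.

**Lemma 5.** *Let $L>0$. For a nonempty set $S$ of leaves, let $t(S)$ be the largest $t\ge0$ such that $\phi_\ell(y_t)\le L$ for some $\ell\in S$. The leaves of any node $\nu$ have a partition $\mathcal S_L$ such that*
$$\sum_{S\in\mathcal S_L}\|\mathbf 1_S\|\le(4d)^{d+1}\omega(\nu),\qquad \phi_\ell(y_{t(S)})\le(2d+1)L\quad\text{for all }\ell\in S\in\mathcal S_L .$$

The probability that the payment occurs at time $t$ is
$$q_t(\ell)=\phi_\ell(x_t)\prod_{i<t}\big(1-\phi_\ell(x_i)\big)\le e\,\phi_\ell(x_t)\,e^{-\phi_\ell(y_t)}.$$
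For $w>0$ we have $e^{-w}\le\sum_{L\in2^{\mathbb Z}}e^{-L/2}\mathbf 1\{w\le L\}$. Therefore
$$\mathbf 1_\nu q_t\le e\sum_{L\in2^{\mathbb Z}}e^{-L/2}\sum_{S\in\mathcal S_L}\mathbf 1_S\,\mathbf 1\{t\le t(S)\}\max_{\ell\in S}\phi_\ell(x_t).$$
Every $\phi_\ell$ with $\ell\in S$ is at most the sum of the members of a spanner of $\{\phi_\ell:\ell\in S\}$. By Lemma 5,
$$\sum_{t\le t(S)}\max_{\ell\in S}\phi_\ell(x_t)\le d(2d+1)L .$$
Moreover, $\sum_LLe^{-L/2}\le4\sum_L\int_{L/4}^{L/2}e^{-w}dw=4$. We conclude, first for $G=\mathbf 1_\nu$ and then for every $G\ge0$, that
$$\sum_{t\ge1}\|Gq_t\|\le\Lambda\|G\|,\qquad \Lambda=4e\,d(2d+1)(4d)^{d+1}.\tag{9}$$

***Step 4**: Bound the reward.*

Draw $\ell$ uniformly. The reward law does not depend on $\ell$, so we may condition on the algorithm's randomness and on the uniform variables that generate the rewards. The history up to the $i$-th payment is then determined by the vector $\mathbf t$ of the first $i$ waiting times.

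Let $p_{\mathbf t}(\ell)$ be the probability of $\mathbf t$ in instance $\ell$. Applying (9) $i$ times gives $\sum_{\mathbf t}\|p_{\mathbf t}\|\le\Lambda^i$. The arm of the $i$-th paid pull is a function of $\mathbf t$, so (8) yields
$$\mathbb P\{\text{the }i\text{-th paid pull is good}\}\le\Lambda^i\lambda^k\le\Lambda^ie^{-k/(2d)}.\tag{10}$$

Take $\gamma=1$. The right side of (10) is at most $1/2$ for $1\le i\le k/(4d\ln\Lambda)$. By (7), each paid pull that is not good loses at least $\rho/2$. Hence some leaf satisfies
$$\frac{\mathrm{Regret}}{1+\rho}\ge\frac18\min\Big\{B,\Big\lfloor\frac{k}{4d\ln\Lambda}\Big\rfloor\Big\}.\tag{11}$$
We have $\ln\Lambda=O(d\ln d)$, and Appendix B.6 gives $\mathcal R_B(X)\ge\sqrt B/64$. Together these prove (b).

For general $\gamma$, (7) and (10) show that some leaf has expected reward at most $(\gamma+\Lambda^B\lambda^k)R^*$. If $D=\infty$, letting $k\to\infty$ and $\gamma\to0$ proves (c). ∎

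## 5 Examples and Consequences

We now evaluate the bracket dimension for several families of arm sets.

**Corollary 6.** *If $P$ has $K$ extreme rays, then $D\le d\ln K$. If $P$ has uncountably many exposed rays, then $D=\infty$. For semialgebraic $X_0$, $\mathcal R_B(X)$ is of order $\sqrt B$ if $P$ is polyhedral, and of order $B$ otherwise.*

*Proof.* Take a tree of depth $k$ as in Section 4.2. Each $f_\ell$ vanishes on some extreme ray. On a given ray, at most a fraction $(1-1/d)^k$ of the $f_\ell$ vanish, because no node on their paths resolves it. Thus $K(1-1/d)^k\ge1$, which gives the first claim.

Suppose $D<\infty$, and fix the choices in the definition of a move. Consider all sequences of moves with positive rational measured values. They measure only countably many rays. If a singular $f$ were positive on all these rays, we could answer $D+2$ moves so that $f\in F(Z)$. This is impossible, because such a list is complete. So every singular function vanishes on one of these rays. An exposed ray is the whole zero set in $P$ of a singular function, so there are countably many exposed rays.

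For semialgebraic $X_0$, the exposed points of $P\cap\{u=1\}$ form a semialgebraic set by the Tarski–Seidenberg theorem. If this set is countable, it is finite, and then $P$ is polyhedral by Fact 4. Theorem 4 completes the proof. ∎

For instance, every $X_0\subseteq\{0,1\}^d$ has $D\le d^2$. The disc $\{(1,x):x\in\mathbb R^2,\|x\|_2\le1\}$ has $D=\infty$.

**Arms on a parabola.** Let $m=1$ and $X_0=\{(1,t,t^2):t\in E\}$ for a compact $E\subseteq[0,1]$ with at least three points. Take $u=1$.

If $|t'-t_0|\le\delta$, the function $(t-t')^2$ belongs to the bracket
$$a=\tfrac56(t-t_0)^2-6\delta^2,\qquad b=\tfrac76(t-t_0)^2+7\delta^2 .$$
Attach this bracket to the interval with center $t_0$ and half-length $\delta$. Give the interval two children, with centers $t_0\pm\delta/2$ and half-length $\delta/20$. The average of $2a-b$ over the two children is at least $\delta^2/8-19\delta^2/400>\delta^2/20$. By linearity, this holds on all of $X$.

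We thus obtain a tree of depth $k$ whenever each leaf interval contains some $t_\ell\in E$, with $f_\ell=(t-t_\ell)^2$. This gives the following results.

- For $K$ equally spaced points, $D=\Theta(\ln K)$.
- For $E=[0,1]$, we may take $\eta=400^{-k}$ and $\zeta=1/2$ in Section 4.2. By (11), Appendix B.6 and Theorem 4(a), the normalized minimax regret over instances with $c_{\min}\ge c$ is
$$\Theta\big(\min\{B,\ \sqrt B+\ln(1/c)\}\big),\qquad 0<c\le1/2 .$$
- For $E=\{0\}\cup\{1/j:j\ge1\}$, we have $D=\infty$. To see this, start from the interval $[\frac1{2j},\frac1j]$ with $j\ge2\cdot20^k$.

In contrast, $E=\{0\}\cup\{2^{-j}:j\ge0\}$ has $D\le6$, although its cone is not polyhedral. Indeed, by Definition 2 we can restrict a class of positive rank to a bracket resolving any chosen point, losing at most one in rank. Do this at $t=0,1,\frac12,\frac14$. Every remaining singular function is a positive multiple of $(t-2^{-j})(t-t')$, with $j\ge3$ and $2^{-j-1}\le t'\le2^{-j+1}$. Hence $4^jf(0)/f(1)\in[\frac12,4]$. Since $f(0)/f(1)$ is fixed within a factor of 4, at most three values of $j$ remain. Three further restrictions remove all singular functions.

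**Remark 7.** A horizon $T\ge B$ can be modeled by appending a constant feature and one resource with cost $B/T$ per round. Then $c_{\min}\ge B/((m+1)T)$, and $\rho B$ is the usual linear programming benchmark $\mathrm{OPT}_{\mathrm{LP}}$. For every fixed arm set, Theorem 4(a) gives
$$\mathrm{Regret}=\Big(1+\frac{\mathrm{OPT}_{\mathrm{LP}}}B\Big)\,O\big(m^4d\sqrt B+md^9\ln(4mT)\big).$$
This bound is informative for budgets that are only logarithmic in $T$.

## 6 Conclusion and Future work

We have determined the distribution-free regret of budgeted linear bandits on every compact arm set, up to factors polynomial in $d$ and $m$. Besides the usual $\sqrt B$, the learner pays a one-time cost to find the scale of the unknown costs. This cost is the bracket dimension, and it can be infinite.

Three questions remain. (1) The powers of $d$ multiplying $D$ differ between our upper and lower bounds, and we have not optimized the dependence on $m$. (2) Our result is information-theoretic. We do not know whether an efficient algorithm, or a form of Thompson sampling, attains it. (3) Our arm set is fixed, and the corresponding dimension for changing contexts is open.

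## A Appendix: Some Important Facts

**Fact 1** [Awerbuch and Kleinberg, 2008]. A compact set $S\subset\mathbb R^d$ contains a basis of its span in which every element of $S$ has coefficients in $[-1,1]$. We call such a basis a *spanner*.

**Fact 2** [Kiefer and Wolfowitz, 1960]. A nonempty compact set $S\subset\mathbb R^d\setminus\{0\}$ carries a finitely supported distribution $\pi$ such that $V=\mathbb E_\pi zz^\top$ is invertible on the span of $S$, and $z^\top V^{-1}z\le d$ for all $z\in S$.

**Fact 3** [Dagum et al., 2000]. Let $\alpha,\delta\in(0,1/2]$. There is an integer $h=O(\alpha^{-2}\ln(2/\delta))$ with the following property for every $p\in(0,1]$. If $H$ Bernoulli($p$) trials are needed to see $h$ successes and $\hat p=h/H$, then with probability at least $1-\delta$, both $\hat p/p$ and $p/\hat p$ lie in $[1-\alpha,1+\alpha]$.

**Fact 4** [Rockafellar, 1970]. (Helly) If finitely many convex sets in $\mathbb R^{d-1}$ have empty intersection, so do some $d$ or fewer of them. (Carathéodory) A point in the convex cone generated by a subset of $\mathbb R^{d+1}$ is a nonnegative combination of at most $d+1$ generators. (Straszewicz) A compact convex set is the closed convex hull of its exposed points.

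## B Appendix: Omitted Proofs

### B.1 Proof of Lemma 1

The realized total cost of each resource is at most $B+1$. Its expectation is $\mathbb E\sum_{t\le T_B}c_j(x_t)$, which proves the first claim. In particular, $\mathbb ET_B\le(B+1)/c_{\min}$.

The vector $y=\mathbb E\sum_{t\le T_B}x_t$ lies in $P$. So any policy earns at most $r(y)\le\rho c^+(y)\le\rho(B+1)$.

Let $M_j$ be the realized total cost of resource $j$ minus $\sum_{t\le T_B}c_j(x_t)$. This is a stopped martingale. The variance of a $[0,1]$-valued variable is at most its mean, so $\mathbb EM_j^2\le B+1$.

At the end of the game, $B\le\sum_tc^+(x_t)+\max_j|M_j|$. Hence $\mathbb E\sum_tc^+(x_t)\ge B-\sqrt{m(B+1)}$. The expected reward is at least
$$\rho\,\mathbb E\sum_tc^+(x_t)-\mathbb E\sum_t\Delta(x_t)-1,$$
and the regret bound follows. ∎

### B.2 Proof of Lemma 3

Consider all brackets $I$ with $\operatorname{rank}(F\cap I)\ge k$. Each resolves a relatively open subset of $X$. No finite collection of these subsets covers $X$, because $\operatorname{rank}F=k$. By compactness, some $x\in X$ is resolved by none of these brackets.

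The set $Y=\{y\in P:x-y\in P\}$ is compact and contains $x$. Let the points $y_i$ be a spanner of $Y$.

Let $F'$ be the set in the statement, and suppose that $\operatorname{rank}F'\ge k$. Fix $g_0\in F'$, and define the seminorm
$$\psi(y)=\sup_{g\in F'}|g(y)-g_0(y)|,$$
which is finite because $F$ is bounded. We have $g_0(x)\ge g_0(y_i)\ge(1-\epsilon)\beta_i>0$. For every $y\in Y$, the spanner property gives
$$\psi(y)\le2\epsilon\sum_i\beta_i\le\frac{2d\epsilon}{1-\epsilon}\,g_0(x)<\frac{g_0(x)}{3(d+1)}.\tag{12}$$

Let $Q\subset\mathbb R^{d+1}$ be the convex cone generated by $(0,-1)$ and the points $(y,\psi(y))$ for $y\in X$. The generators form a compact set whose convex hull avoids the origin, so $Q$ is closed.

If $(x,w)\in Q$, Carathéodory's theorem gives $x=\sum_{j=1}^{d+1}y'_j$ with $y'_j\in P$ and $w\le\sum_j\psi(y'_j)$. Each $y'_j$ lies in $Y$, so (12) gives $w<g_0(x)/3$. Thus $(x,g_0(x)/3)\notin Q$.

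By separation, there are a linear $h$ and a real $\theta$ with $h(y)\ge\theta w$ for all $(y,w)\in Q$, and $h(x)<\theta g_0(x)/3$. The generator $(0,-1)$ forces $\theta\ge0$. If $\theta=0$, we would have both $h(x)\ge0$ and $h(x)<0$. We may therefore take $\theta=1$.

Then $h\ge\psi$ on $X$, so the bracket $I=[g_0-h,g_0+h]$ contains $F'$, and $\operatorname{rank}(F\cap I)\ge k$. Since $h(x)<g_0(x)/3$, this bracket resolves $x$. This contradicts the choice of $x$. ∎

### B.3 Construction of the test

An empty list is accepted. Otherwise, take a spanner $\{z_i\}$ of $Z$. Measure each $f(z_i)$ with relative accuracy $\xi=(\alpha'-\alpha)/(8d)$ and failure probability $\delta/d$. Let $\tilde f$ be a linear function that takes the measured values. Accept if and only if $|\tilde f-1|\le(\alpha+\alpha')/2$ on $Z$. Fact 3 gives the cost (1).

Suppose that all the measurements are accurate. If $Z$ is $\alpha$-accurate, or if the test accepts, then $f(z_i)\le4$ for every $i$. In either case the spanner property gives
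$$|\tilde f-f|\le4d\xi=(\alpha'-\alpha)/2\quad\text{on }Z .$$
So an $\alpha$-accurate list is accepted, and an accepted list is $\alpha'$-accurate. ∎

### B.4 Derivation of inequality (5)

Condition on the history before phase $k$. The blocks of this phase are independent and identically distributed, and $\mathbb E[Y_i^f\mid z_i]=f(z_i)$. Hence $\tilde f$ is unbiased on the span of $z(A_k)$.

The length of a block multiplied by $\hat c(x)$ lies in $[1,3]$. A binomial variable with mean $\mu$ has fourth moment $O((1+\mu)^4)$. By (4), $Y_i^r/\kappa$ and each $Y_i^{c_j}$ therefore have fourth moment $O(m^4)$.

For independent, identically distributed, centered vectors $U_i$,
$$\mathbb E\Big\|\frac1{n_k}\sum_iU_i\Big\|_2^4\le\frac{3\,\mathbb E\|U_1\|_2^4}{n_k^2}.$$
Apply this to the centered versions of $V_k^{-1/2}z_iY_i^f$, and use $\|V_k^{-1/2}z\|_2\le\sqrt d$ on $z(A_k)$. Let $e'$ be the largest error on $z(A_k)$ among $\tilde r/\kappa,\tilde c_1,\dots,\tilde c_m$. Summing over these $m+1$ functions gives $\mathbb E(e')^4=O(m^5d^4/n_k^2)$.

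The true and estimated values of $c^+(z)$ used in $v$ and $\tilde v$ are at least $1/2$ and differ by at most $e'$. Also $r(z)/\kappa\le4$. Thus $e_k\le2e'+16e'$, which proves (5). ∎

### B.5 Proof of Lemma 5

We maintain classes of leaves, each assigned to a node whose subtree contains it. A class is charged the weight of its node, which is at least $\|\mathbf 1_S\|$. We start with all the leaves of $\nu$, assigned to $\nu$. A class with $t(S)=0$ is *final*.

To refine a class $S$ that is not final, put $y=y_{t(S)}$. Choose a *witness* $g=\phi_\ell$ with $\ell\in S$ and $g(y)\le L$. Apply the splitting property at $y$ to the node of $S$. Within each resulting subtree, divide the members of $S$ into at most $2d$ classes, each satisfying
$$\phi_\ell(y)\in\big[\mu,\ (1+\tfrac1{2d})\mu\big]$$
for some level $\mu>0$. This multiplies the charge by at most $4d$.

Declare a new class $S'$ final if $\mu\le2dL$. Since $t(S')\le t(S)$, its members then satisfy $\phi_\ell(y_{t(S')})\le(2d+1)L$. It remains to show that every class is final after at most $d+1$ refinements.

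Suppose not. Along a chain of $d+1$ refinements we then have points $y^1,\dots,y^{d+1}$, levels $\mu_j>2dL$, and witnesses $g_1,\dots,g_{d+1}$. Let $g_{d+2}$ be the cost function of any leaf in the last class. The times $t(S)$ do not increase along the chain, so $y^i-y^j\in P$ for $i\le j$. Therefore
$$\frac{g_i(y^j)}{\mu_j}\in\Big[0,\frac1{2d}\Big]\ \text{ for }i\le j,\qquad \frac{g_i(y^j)}{\mu_j}\in\Big[1,1+\frac1{2d}\Big]\ \text{ for }i>j .$$

Consider the $(d+1)\times(d+1)$ matrix with entries $(g_{i+1}-g_i)(y^j)/\mu_j$. It differs from the identity by at most $1/(2d)$ in each entry. Since $(d+1)/(2d)<1$, it is invertible. But its entries are inner products of vectors in $\mathbb R^d$, so its rank is at most $d$. This is a contradiction. ∎

### B.6 Proof that $\mathcal R_B(X)\ge\sqrt B/64$

Since $d\ge2$, there is a linear $g$ such that $g/u$ has minimum $-1$ and maximum $1$ on $X$. Let $\xi=1/(4\sqrt B)$. Consider two instances in which all resources share one Bernoulli cost with mean $u$. The rewards are independent Bernoulli variables with means $r_\pm=(u\pm\xi g)/4$. Both instances have $\rho=(1+\xi)/4\le1$.

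Let $J\in[-1,1]$ be the average of $g(x_t)/u(x_t)$ over the $B$ paid pulls. As in (7), the two regrets are $\frac{\xi B}4(1\mp\mathbb E_\pm J)$.

A pull of $x$ contributes at most
$$\frac{(r_+(x)-r_-(x))^2}{r_-(x)(1-r_-(x))}\le4\xi^2u(x)$$
to the Kullback–Leibler divergence between the two laws of the history. Since $\mathbb E\sum_{t\le T_B}u(x_t)=B$, the total divergence is at most $1/4$. Pinsker's inequality gives $\mathbb E_+J-\mathbb E_-J\le1$.

The two regrets therefore sum to at least $\xi B/4=\sqrt B/16$. One of them is at least $\sqrt B/32$, and dividing by $1+\rho\le2$ proves the claim. ∎
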